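# The Breakdown Point of the Group WLAD-LASSO

Claude

*Autonomous unpublished manuscript*

## Abstract

The group WLAD-LASSO guards against leverage points with the weights $\min\{1,p/RD\}$, where $RD$ is a squared robust distance computed from the minimum covariance determinant (MCD) estimator. We determine how much protection these weights give. Suppose that the predictors are Gaussian, $p$ is large, and the MCD subset size $h\ge n/2$ has $h-p$ and $n-h$ of order $n$. Then the number of outliers needed to break down the adaptive estimator is
$$\frac{\log p-\log\log p+O(1)}{\log\{h/(h-p)\}}.$$
This holds for the raw MCD, and for the reweighted MCD when $n/p$ exceeds a constant. For $n\ge p^2$ we also identify the constant term. For Gaussian predictors, two other distances do better in high dimension. The minimum volume ellipsoid gives a breakdown point of order $p^{-1/2}$ when $n\ge p^3$. A matrix obtained from a dual optimization problem gives a breakdown point above $1/20$ when $n/p$ exceeds a constant.

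**Keywords:** Group LASSO, Breakdown point, Minimum covariance determinant, Leverage points

# Chapter 1. Introduction

Least absolute deviation (LAD) regression resists outliers in the response, but a single outlier in the predictors can ruin it. A common remedy is to give small weights to observations whose predictors are far from the bulk of the data. The dissertation [D] combines this remedy with the group LASSO. It computes the weights from the MCD and reports accurate fits with up to 30% of the observations contaminated in both the x- and y-directions.

The MCD itself can have a breakdown point near 50%. However, a bounded scatter estimate is not enough to protect the regression fit, because the size of its error decides how much weight the outliers receive. In this paper, we construct a contamination that exploits this error. We prove that, for Gaussian predictors in high dimension, no other contamination does appreciably better. We then show how much can be gained by changing only the robust distance.

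## 1.1 Problem Description

The data are $(x_i,y_i)$, $i=1,\dots,n$, and $X$ is the $n\times p$ matrix of predictors. The coefficients are divided into groups $\beta_1,\dots,\beta_K$. Given estimates $\tilde\mu$ and $\tilde\Sigma$ of location and scatter, define
$$RD(x)=(x-\tilde\mu)^T\tilde\Sigma^{-1}(x-\tilde\mu),\qquad w_i=\min\{1,\ p/RD(x_i)\}.\tag{1.1}$$
The group WLAD-LASSO estimator $\hat\beta$ minimizes
$$\frac12L(\beta)+n\sum_{g=1}^K\lambda_g\|\beta_g\|,\qquad L(\beta)=\sum_{i=1}^nw_i|y_i-x_i^T\beta|.\tag{1.2}$$
The regular method has $\lambda_g=\lambda>0$. The adaptive method has $\lambda_g=\lambda/\|\tilde\beta_g\|$, where $\tilde\beta$ minimizes $L$. If $\tilde\beta_g=0$, that group is held at zero. Unmarked norms are Euclidean for vectors and spectral for matrices.

### 1.1.1 How Robustness is Measured

Replace the observations in a set $B$ of size $k$ by arbitrary pairs $(x_i,y_i)$, and recompute the weights. Let $N$ be the set of unchanged, or clean, observations. The symbol $X$ always refers to the original design.

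The *breakdown number* $m^*$ is the least $k$ for which such replacements make the adaptive estimator unbounded, for a fixed $\lambda>0$. A singular $\tilde\Sigma$ also counts as breakdown. The *breakdown point* is $m^*/n$.

All results hold however ties between minimizers are resolved. Our lower bounds on $m^*$ also apply to the regular method and to any data-driven tuning.

### 1.1.2 Why the Robust Distance Matters

For Gaussian predictors and large $p$, the same formula (1.1) gives three different orders of robustness. The conditions on $h$ are stated with the theorems.

| Source of the distance | Breakdown point | Sample size |
|---|---|---|
| Raw MCD | of order $(\log p)/p$ | $n\ge(1+c)p$ |
| Reweighted MCD | of order $(\log p)/p$ | $n\ge Cp$ |
| Minimum volume ellipsoid (MVE) | of order $p^{-1/2}$ | $n\ge p^3$ |
| Dual matrix of Section 4.2 | above $1/20$ | $n\ge Cp$ |

## 1.2 Overview

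Chapter 2 reviews earlier work. Chapter 3 contains the main results, which concern MCD weights. Chapter 4 treats the two alternatives. Chapter 5 gives a numerical illustration, and Chapter 6 concludes. The proofs are in Appendix A.

# Chapter 2. Literature Review

## 2.1 LAD-Based Methods

The breakdown of LAD regression is governed by the share of $\sum_i|x_i^Tu|$ that a few observations can carry [8, 11]. Our Lemma A.1 is a version of this criterion. With a Gaussian design in high dimension, $n/p$ large, and outliers only in the response, the threshold is about $0.239$ [7, 14]. Malykhin and Ryutin [16] proved that this value is asymptotically the largest possible for any design.

Weights that improve the breakdown point were studied in [8, 9]. The weights (1.1) are due to Hubert and Rousseeuw [13], and Arslan [3] combined them with the LASSO.

## 2.2 GM-Estimators

Weighted LAD is a generalized M-estimator. The breakdown point of the classical estimators in this class tends to zero with the dimension [17, 19]. At the normal model it is at most of order $p^{-1/2}$ when the covariance is known, and at most of order $1/p$ when a monotone M-estimator of scatter is used. Our results place MCD weights only a logarithm above the second rate.

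## 2.3 The MCD and the MVE

The MCD and its reweighted version are reviewed in [12]. Its weakness under concentrated contamination in high dimension is known; see Peña and Prieto [20] and the bias computations of Adrover and Yohai [1]. Li and Jin [15] study the population MCD under one-point contamination. The idea of using a point mass therefore comes from earlier work.

We add a finite-sample bound for arbitrary designs in general position. For Gaussian designs, we add a matching converse over *all* contaminations. We know of no earlier determination of the order in $p$ of the breakdown point of MCD-weighted LAD regression, with or without a penalty.

## 2.4 Covariate Filtering

Pensia, Jog and Loh [21] obtain dimension-free robustness by filtering approximately isotropic predictors before applying LAD. Quadratic outlier scores built from dual matrices appear in robust mean estimation [4, 6]. Section 4.2 combines that idea with a pilot estimate based on projections, in the spirit of [18]. Its purpose is to show that the formula (1.1) can be kept, even when the covariance is unknown.

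# Chapter 3. Group WLAD-LASSO with MCD Weights

## 3.1 Weights

For a set $F$ of observations with mean $\bar x_F$, write
$$S_F=\sum_{i\in F}(x_i-\bar x_F)(x_i-\bar x_F)^T,\qquad d_F(x)=(x-\bar x_F)^TS_F^{-1}(x-\bar x_F).$$
Fix a constant $A\ge2$. The estimates used in (1.1) are found as follows.

1. Let $H$ minimize $\det S_H$ among the sets of size $h$.
2. For the raw MCD, take $F=H$. For the reweighted MCD, take $F=J=\{i:h\,d_H(x_i)\le q\}$.
3. Set $\tilde\mu=\bar x_F$ and $\tilde\Sigma=bS_F/|F|$.

We allow any $1\le b\le A$ and $p+\sqrt p\le q\le Ap$. For a suitable $A$, this covers the usual normal consistency factors and the cutoff $\chi^2_{p,0.975}$. Define
$$\theta=\log\frac h{h-p},\qquad\theta'=\log\frac h{h-p+1},\qquad j_0=\lceil h/p\rceil.$$

## 3.2 Theoretical Properties

The first result makes no distributional assumption.

**Theorem 3.1. (Masking)** *Let $p\ge4$ and $h\ge n/2$, and suppose that no $p+1$ rows of $X$ lie on a hyperplane. Let $n/p\le k\le\min\{n-h,\ h-p-1\}$.*

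*(a) Replace any $k$ rows by copies of a point $z$. Let $G_0$ minimize $\det S_G$ among the sets $G\subset N$ of size $h-j_0$. If*
$$\log\{1+k\,d_{G_0}(z)\}<(k-j_0)\theta',\tag{3.1}$$
*then every copy has weight $1$ under the raw MCD. The same holds under the reweighted MCD whenever its scatter matrix is nonsingular.*

*(b) Let $\kappa^2=\|X\|^2/\min_{|G|=h-j_0}\lambda_{\min}(S_G)$, computed from the original design. If $\log(1+16\kappa^2n/k)<(k-j_0)\theta'$, then $m^*\le k$ for both versions of the MCD.*

Thus, the distance at which a cluster keeps full weight grows exponentially with its size. To show that this construction is essentially the worst case, we make the following assumptions, for a fixed $\eta\in(0,1/4)$.

* **(G1)** The rows of $X$ are independent $N(0,\Sigma)$ vectors, with $\Sigma$ positive definite.
* **(G2)** $\max\{n/2,\ p+\eta n\}\le h\le(1-\eta)n$.
* **(G3)** If the reweighted MCD is used, then $n\ge C_0p$ for a sufficiently large $C_0=C_0(\eta)$.

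From now on, $c$ and $C$ denote positive constants depending only on $\eta$ and $A$.

**Theorem 3.2. (Breakdown Number)** *Assume (G1)–(G3) and $p\ge C$. With probability at least $1-Ce^{-cn}$, for all responses and all $\lambda>0$,*
$$\big|\theta m^*-(\log p-\log\log p)\big|\le C.$$

Since $p/n\le\theta\le p/(\eta n)$, the breakdown point has order $(\log p)/p$. When $n$ is proportional to $p$, the theorem determines $m^*$ to within a bounded number of observations. For example, take the raw MCD with the default $h=\lfloor(n+p+1)/2\rfloor$, and let $n/p\to\alpha\in(1,\infty)$. Then
$$m^*\sim\frac{\log p}{\log\{(\alpha+1)/(\alpha-1)\}}.$$
The MCD itself resists about $(n-p)/2$ outliers in the same setting.

For larger samples, the constant term can also be found.

**Theorem 3.3. (Exact Constant)** *Assume (G1)–(G2) and $n\ge p^2$. As $p\to\infty$, for both versions of the MCD, uniformly in the responses and in $\lambda>0$,*
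$$\frac{p\,m^*}{h}=\log\frac{2n^2p}{\pi h^2\log p}+o_P(1).$$
*In particular, for the default $h$,*
$$\frac{m^*}n=\frac1{2p}\left(\log\frac{8p}{\pi\log p}+o_P(1)\right).$$

Here $p$ counts all the predictors, including those in irrelevant groups. Sparsity of the true coefficient vector does not change the result.

## 3.3 Tuning Parameter Selection

One might hope that choosing $\lambda$ from the contaminated data would restore correct selection. The next theorem rules this out.

**Theorem 3.4. (Selection Failure)** *Assume (G1)–(G3), $p\ge C$, and that the eigenvalues of $\Sigma$ lie in $[1/A,A]$. With probability at least $1-Ce^{-cn}$, the following holds for all responses and every group $g$. There is a replacement of at most $(\log p-\log\log p+C)/\theta$ observations after which, for every $\lambda>0$, each nonzero regular or adaptive estimate has $\hat\beta_g\ne0$.*

If $g$ is irrelevant and the true model is nonempty, then no point of the solution path gives the true model. Consequently, neither cross-validation nor BIC can select it.

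# Chapter 4. Group WLAD-LASSO with Other Robust Distances

## 4.1 MVE Weights

The MVE is mentioned in [D] as an alternative to the MCD. Let $E$ be an ellipsoid of least volume that contains at least $h$ rows. Choose $\tilde\mu$ and $\tilde\Sigma$ so that $E=\{x:RD(x)\le q\}$, where now $p/A\le q\le Ap$.

**Theorem 4.1. (MVE Breakdown)** *Assume (G1)–(G2), $n\ge p^3$ and $p\ge C$. With probability at least $1-Ce^{-cp^2}$, MVE weights give*
$$cn/\sqrt p\le m^*\le Cn/\sqrt p$$
*for all responses and all $\lambda>0$.*

The MCD is usually preferred for its rate of convergence and ease of computation. For these weights, however, the MVE resists more outliers by a factor of order $\sqrt p/\log p$.

## 4.2 Dual Weights

### 4.2.1 Weights

The matrix in (1.1) does not have to estimate the covariance. Consider the following construction from the observed rows.

1. Let $Q(u)$ be the $\lceil0.7n\rceil$th smallest of the values $|x_i^Tu|$. Choose a positive definite $V$ with $0.9\sqrt{u^TVu}\le Q(u)\le1.2\sqrt{u^TVu}$ for all $u$. If none exists, any weights may be used.
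2. Let $\rho(t)=t$ for $t\le1$ and $\rho(t)=1+\log t$ for $t>1$. Let $M$ minimize the convex function
$$2n\operatorname{tr}(VM)-\sum_{i=1}^n\rho(x_i^TMx_i),\qquad M\succeq0.\tag{4.1}$$
3. Use (1.1) with $\tilde\mu=0$ and $\tilde\Sigma^{-1}=pM+V^{-1}/200$.

A minimizer of (4.1) exists because $\rho$ grows logarithmically. The set of weight vectors produced by these steps is unchanged by nonsingular linear transformations of the predictors.

### 4.2.2 Theoretical Properties

**Theorem 4.2. (Dimension-Free Breakdown)** *Assume (G1) and $n\ge Cp$. With probability at least $1-Ce^{-cn}$, the dual weights give $m^*>n/20$ for all responses and all $\lambda>0$. Here $c$ and $C$ are absolute constants.*

Hence the formula (1.1) does not by itself force a loss of robustness with dimension. We have not optimized the constant $1/20$, and we do not claim that Step 1 can be computed efficiently.

# Chapter 5. Numerical Illustration

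The seven-group simulation in [D] has $p=27$ and sample sizes up to $n=200$. For $n=200$ and the default $h=114$, we have $j_0=5$ and $\theta'=\log(114/88)$. The table evaluates (3.1) at the three contamination levels of that study. Distances are unsquared Mahalanobis distances $\sqrt{|G_0|\,d_{G_0}(z)}$, rounded down.

| Contamination | $k$ | Full weight is guaranteed up to distance |
|---|---|---|
| 10% | 20 | 16 |
| 20% | 40 | 150 |
| 30% | 60 | 1600 |

These values hold for every design in general position. For comparison, (1.1) is meant to start downweighting at distance $\sqrt{27}\approx5.2$. The outliers simulated in [D] have identity covariance, so they do not produce the reduction of the determinant on which Theorem 3.1 relies.

# Chapter 6. Conclusion

Under the Gaussian assumptions above, MCD weights give the adaptive group WLAD-LASSO a breakdown point of order $(\log p)/p$. A single cluster of identical points attains this value asymptotically, and the reweighting step does not improve it. Changing the robust distance raises the order to $p^{-1/2}$, or to a constant.

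Our results concern the exact MCD and MVE. They do not cover approximate algorithms or the regularized MCD used in the real data example of [D]. Our lower bounds guarantee bounded estimates, which is weaker than correct selection. Finding the constant term in Theorem 3.2 when $n$ is proportional to $p$ is a natural next problem.

# Bibliography

[D] The source dissertation, on robust variable selection for grouped data by the group LAD-LASSO, the group WLAD-LASSO and their adaptive versions.

[1] J. Adrover and V. Yohai. Projection estimates of multivariate location. *Ann. Statist.* 30, 2002.

[2] T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6, 1955.

[3] O. Arslan. Weighted LAD-LASSO method for robust parameter estimation and variable selection in regression. *Comput. Statist. Data Anal.* 56, 2012.

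[4] Y. Cheng, I. Diakonikolas and R. Ge. High-dimensional robust mean estimation in nearly-linear time. *SODA*, 2019.

[5] D. Cordero-Erausquin, M. Fradelizi and B. Maurey. The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *J. Funct. Anal.* 214, 2004.

[6] Y. Dong, S. Hopkins and J. Li. Quantum entropy scoring for fast robust mean estimation and improved outlier detection. *NeurIPS*, 2019.

[7] C. Dwork, F. McSherry and K. Talwar. The price of privacy and the limits of LP decoding. *STOC*, 2007.

[8] S. Ellis and S. Morgenthaler. Leverage and breakdown in $L_1$ regression. *J. Amer. Statist. Assoc.* 87, 1992.

[9] A. Giloni, J. Simonoff and B. Sengupta. Robust weighted LAD regression. *Comput. Statist. Data Anal.* 50, 2006.

[10] N. Halko, P.-G. Martinsson and J. Tropp. Finding structure with randomness. *SIAM Review* 53, 2011.

[11] X. He, J. Jurečková, R. Koenker and S. Portnoy. Tail behavior of regression estimators and their breakdown points. *Econometrica* 58, 1990.

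[12] M. Hubert, M. Debruyne and P. Rousseeuw. Minimum covariance determinant and extensions. arXiv:1709.07045.

[13] M. Hubert and P. Rousseeuw. Robust regression with both continuous and binary regressors. *J. Statist. Plann. Inference* 57, 1997.

[14] S. Karmalkar and E. Price. Compressed sensing with adversarial sparse noise via L1 regression. arXiv:1809.08055.

[15] C. Li and B. Jin. Initial subset-size selection for minimum covariance determinant estimation. arXiv:2611.12266.

[16] Yu. Malykhin and K. Ryutin. On the concentration of measure and the $L^1$-norm. *J. Approx. Theory* 175, 2013.

[17] R. Maronna, O. Bustos and V. Yohai. Bias- and efficiency-robustness of general M-estimators for regression with random carriers. *Lecture Notes in Math.* 757, 1979.

[18] R. Maronna, W. Stahel and V. Yohai. Bias-robust estimators of multivariate scatter based on projections. *J. Multivariate Anal.* 42, 1992.

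[19] R. Maronna and V. Yohai. The breakdown point of simultaneous general M estimates of regression and scale. *J. Amer. Statist. Assoc.* 86, 1991.

[20] D. Peña and F. Prieto. Multivariate outlier detection and robust covariance matrix estimation. *Technometrics* 43, 2001.

[21] A. Pensia, V. Jog and P.-L. Loh. Robust regression with covariate filtering. arXiv:2009.12976.

[22] A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 1973.

[23] P. Rousseeuw and K. Van Driessen. A fast algorithm for the minimum covariance determinant estimator. *Technometrics* 41, 1999.

[24] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

# Appendix A. Proofs of Theorems

## A.1 Preliminary Results

Write $W_F(u)=\sum_{i\in F}w_i|x_i^Tu|$.

**Lemma A.1.** *(a) If $W_B(u)>W_N(u)$ for some replacement of $k$ rows and some $u$, then $m^*\le k$.*

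*(b) Suppose there is $c_0>0$ such that every replacement of $k$ rows leaves $\tilde\Sigma$ nonsingular and gives $W_N(u)-W_B(u)\ge c_0\|u\|$ for all $u$. Then the minimizers of (1.2) are bounded, uniformly over the replacements and all $\lambda_g\in[0,\infty]$. In particular, $m^*>k$.*

*Proof.* (a) Put $y_i=s\,x_i^Tu$ for $i\in B$, and let $s\to\infty$. The weights do not depend on $s$. The adaptive penalty at $\tilde\beta$ is at most $n\lambda K$. Therefore
$$sW_B(u)-W_B(\hat\beta)\le L(\hat\beta)\le L(su)+2n\lambda K\le sW_N(u)+O(1).$$
Hence $W_B(\hat\beta)\to\infty$.

(b) Comparison with $\beta=0$ gives $L(\hat\beta)\le L(0)$. By the triangle inequality, $W_N(\hat\beta)-W_B(\hat\beta)\le2\sum_{i\in N}|y_i|$. ∎

The hypotheses of this lemma are preserved by nonsingular linear transformations of the predictors. Under (G1) we may therefore take $\Sigma=I$, except in the proof of Theorem 3.4.

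We use the following elementary facts. Suppose that $S_F$ is nonsingular and $|F|=m$. Then
$$\sum_{i\in F}d_F(x_i)=p,\qquad d_F(z)\le1/j\ \text{ if $F$ contains $j$ copies of $z$}.\tag{A.1}$$
By the rank-one update formula, adding $j$ copies of $z$ to $F$, or deleting row $i$ from $F$, multiplies $\det S_F$ by
$$1+\frac{jm}{j+m}d_F(z)\qquad\text{or}\qquad1-\frac m{m-1}d_F(x_i),\tag{A.2}$$
respectively. For $G\subset F$ with $S_G$ nonsingular,
$$S_F\succeq S_G+|G|(\bar x_G-\bar x_F)(\bar x_G-\bar x_F)^T,\qquad\frac1{|F|}+d_F(x)\le\frac1{|G|}+d_G(x).\tag{A.3}$$
The last inequality holds because $1/|F|+d_F(x)$ is the quadratic form at $(1,x)$ of the inverse of $\sum_{i\in F}(1,x_i)(1,x_i)^T$.

The next lemma concerns the original rows. It is uniform over subsets because the contamination influences which subset the MCD selects. Standard Gaussian concentration and Vapnik–Chervonenkis (VC) bounds can be found in [24].

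**Lemma A.2.** *Let $X$ have independent $N(0,1)$ entries, with $C\le p\le n$. Fix $\delta\in(0,1)$. The following hold with probability at least $1-Ce^{-cn}$.*

*(a) $\|X\|\le3\sqrt n$.*

*(b) For a constant $c_\delta>0$, we have $S_G\succeq c_\delta nI$ whenever $|G|\ge p+\delta n$. Also, $\sum_{i\in G}|x_i^Tu|\ge c_\delta n\|u\|$ for all $u$ whenever $|G|\ge p+2\delta n$.*

*(c) Let $m=|G|\ge p+\eta n/2$ and $f=\{\sum_{i\in T}d_G(x_i)\}^{1/2}$. For all such $G$ and all $T$,*
$$f\ge\sqrt{\frac{|T|p}m}-C\quad\text{if }T\subset G,\qquad f\le\sqrt{\frac{|T|(1+1/m)p}{m-p-2}}+C\quad\text{if }T\cap G=\emptyset.$$
*The constant in (c) does not depend on $\delta$.*

*Proof.* Part (a) is standard.

For (b), we use a bound of Chen and Dongarra, in the form of [10, Proposition A.3]. A standard Gaussian $r\times p$ matrix with $r\ge p\ge2$ satisfies
$$P(s_{\min}\le s)\le\left(\frac{e\sqrt r\,s}{r-p+1}\right)^{r-p+1}.$$
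For $|G|=\lceil p+\delta n\rceil$, the matrix $S_G$ is Wishart with $|G|-1$ degrees of freedom. Hence, for small $\varepsilon$,
$$P\{\lambda_{\min}(S_G)\le\varepsilon^2n\}\le(e\varepsilon/\delta)^{\delta n}.$$
Choose $\varepsilon$ to make this at most $(2e)^{-n}$, and take a union bound. Larger sets are covered by (A.3). It follows that, for each unit $u$, at most $p+\delta n$ rows have $|x_i^Tu|<\varepsilon$. This proves (b) with $c_\delta=\min\{\varepsilon^2,\delta\varepsilon\}$.

For (c), let $\Omega$ be the set of matrices satisfying (a), and (b) with $\delta=\eta/2$. Let $Y$ and $Z$ have the rows $x_i-\bar x_G$ for $i\in T$ and $i\in G$, respectively. Then $f=\|YS_G^{-1}Z^T\|_{\mathrm F}$.

Both $Y$ and $Z$ are obtained by multiplying $X$ on the left by fixed matrices of norm at most $C$. On $\Omega$ we have $\|Y\|,\|Z\|\le C\sqrt n$ and $\|S_G^{-1}\|\le C/n$. Moreover, $X\mapsto S_G$ is $C\sqrt n$-Lipschitz on $\Omega$ in Frobenius norm. The identity $S^{-1}-S'^{-1}=S^{-1}(S'-S)S'^{-1}$ now shows that $f$ is $C/\sqrt n$-Lipschitz on $\Omega$.

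Extend $f$ from $\Omega$ to a nonnegative function $\tilde f$ with the same Lipschitz constant, and put $a=E\tilde f$. Gaussian concentration gives
$$P(|\tilde f-a|>s)\le2e^{-cns^2}.\tag{A.4}$$
In particular, $|f-a|\le1$ with probability at least $1-Ce^{-cn}$.

If $T\subset G$, symmetry and (A.1) give $Ef^2=|T|p/m$ and $f^2\le p$. Thus $Ef^2\le(a+1)^2+Cpe^{-cn}$, and $a\ge(Ef^2)^{1/2}-C$.

If $T\cap G=\emptyset$, the formula for the mean of an inverse Wishart matrix gives
$$Ef^2=\frac{|T|(1+1/m)p}{m-p-2}\le Cn.$$
Since $(a-1)_+^2(1-Ce^{-cn})\le Ef^2$, we get $a\le(Ef^2)^{1/2}+C$.

Finally, apply (A.4) with a large constant $s$, and take a union bound over the at most $4^n$ pairs $(G,T)$. ∎

## A.2 Proof of Theorem 3.1

(a) An $h$-subset with at most $j_0$ copies of $z$ contains $h-j_0$ clean rows. By (A.3), its determinant is at least $\det S_{G_0}$. We construct an $h$-subset with a smaller determinant.

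Start with $F=G_0\cup B$. By (A.2),
$$\det S_F\le\{1+k\,d_{G_0}(z)\}\det S_{G_0}.$$
The copies of $z$ contribute at most $1$ to the sum in (A.1). There are at most $h$ clean rows in $F$, so one of them has $d_F(x_i)\ge(p-1)/h$. Deleting it multiplies the determinant by at most $1-(p-1)/h=e^{-\theta'}$.

Perform $k-j_0$ such deletions. At least $h-k\ge p+1$ clean rows remain throughout, so all the matrices are nonsingular. The final set has size $h$, and by (3.1) its determinant is less than $\det S_{G_0}$.

Thus $H$ contains more than $j_0$ copies of $z$. By (A.1), $h\,d_H(z)\le p$, so the raw weight is $1$. Since $p\le q$, all $k$ copies belong to $J$. Then $|J|d_J(z)\le n/k\le p$, so the reweighted weight is also $1$.

(b) Put $U=\|X\|/\sqrt n$ and $z=(3nU/k)u$, where $u$ is a unit vector. Since $|G_0|\ge n/4$ and $k\le n/2$, we have $\|\bar x_{G_0}\|\le2U\le nU/k$. Hence $k\,d_{G_0}(z)\le16\kappa^2n/k$, and (a) applies. Either $\tilde\Sigma$ is singular, or
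$$W_B(u)=3nU>nU\ge W_N(u).$$
Lemma A.1(a) completes the proof. ∎

## A.3 Proof of Theorem 3.2

We work on the event of Lemma A.2, applied with $\delta=\eta/2$ and with one further constant $\delta$ chosen in Step 2 below.

**Upper bound.** Take $k=\lceil(\log p-\log\log p+C_1)/\theta\rceil$, with $C_1\ge0$ constant. Then $k\ge c(n/p)\log p$, and $k$ is in the range of Theorem 3.1 for large $p$. We have $\kappa\le C$, $j_0\theta\le C$ and $0\le\theta-\theta'\le C/n$. Therefore
$$(k-j_0)\theta'\ge\log\frac p{\log p}+C_1-C,\qquad\log\Big(1+\frac{16\kappa^2n}k\Big)\le\log\frac p{\log p}+C.$$
For large $C_1$, Theorem 3.1(b) gives $m^*\le k$. Since $\theta\le C$, this is the required bound.

**Lower bound.** Consider any replacement of $k$ rows with $t:=k\theta\le2\log p$. Then $k\le2(n/p)\log p$. Put
$$G=H\cap N,\qquad j=|H\cap B|,\qquad m=h-j,\qquad a=(k-j)\theta,\qquad\Lambda=e^{j\theta}=e^{t-a}.$$
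For large $p$, we have $h-k\ge p+\eta n/2$ and $n-k-h\ge\eta n/2$.

*Step 1: the inflation of the raw MCD.* Let $G'\subset N$ have size between $h-k$ and $h$. Apply Lemma A.2(c) to $G'$ with $T=N\setminus G'$, and divide $f^2$ by $|T|\ge\eta n/2$. Some clean row outside $G'$ then satisfies
$$d_{G'}(x_i)\le\frac p{h-p}+\frac{Cp(k+1)}{n^2}+\frac{C\sqrt p}n\le e^\theta-1+\frac{C\sqrt p}n.$$
Starting from $G$, add $j$ clean rows chosen successively in this way. The resulting set has size $h$. By (A.2) and the optimality of $H$,
$$\frac{\det S_H}{\det S_G}\le\exp\{j(\theta+C\sqrt p/n)\}\le\Big(1+\frac{C\log p}{\sqrt p}\Big)\Lambda.\tag{A.5}$$
Every eigenvalue of $S_G^{-1/2}S_HS_G^{-1/2}$ is at least $1$. Each is therefore at most their product, and
$$S_H\preceq\Big(1+\frac{C\log p}{\sqrt p}\Big)\Lambda S_G\preceq Cn\Lambda I.\tag{A.6}$$
Since $\|\bar x_G\|\le C$, (A.3) also gives $\|\bar x_H\|^2\le C\Lambda$.

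*Step 2: the clean observations.* We first show that $J$ contains many clean rows. Let
$$T=\{i\in G:m\,d_G(x_i)\le p+\sqrt p/2\},\qquad\tau=|T|/m.$$
For $i\in T$, (A.3) gives
$$h\,d_H(x_i)\le\frac hm\Big(p+\frac{\sqrt p}2\Big)+\frac jm\le p+\frac{\sqrt p}2+C\log p\le q.$$
Thus $T\subset J$. Lemma A.2(c) and (A.1) give, respectively, the two inequalities
$$\tau p-C\sqrt{\tau p}\le\sum_{i\in T}d_G(x_i)\le\tau p-(1-\tau)\sqrt p/2.$$
Hence $1-\tau\le C\sqrt\tau$. It follows that $|T|\ge c_1n$ for some $c_1=c_1(\eta)>0$.

Take $C_0=2/c_1$ in (G3), and put $\delta=\min\{\eta,c_1\}/8$. For either version of the MCD, the set $F$ of Section 3.1 satisfies $|F\cap N|\ge p+4\delta n$. In particular, $\tilde\Sigma$ is nonsingular.

By (A.1), at most $\delta n$ rows of $F$ have $d_F(x_i)>p/(\delta n)$. The others have $RD(x_i)\le p/\delta$, and so have weight at least $\delta$. Lemma A.2(b) yields
$$W_N(u)\ge cn\|u\|\qquad\text{for all }u.\tag{A.7}$$

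*Step 3: the reweighting step.* We claim that both versions satisfy
$$\tilde\Sigma\preceq C\Lambda(1+a)I,\qquad\|\tilde\mu\|^2\le C\Lambda(1+a).\tag{A.8}$$
For the raw MCD, this follows from Step 1. For the reweighted MCD, consider
$$\sum_{i\in J}(x_i-\bar x_H)(x_i-\bar x_H)^T=S_J+|J|(\bar x_J-\bar x_H)(\bar x_J-\bar x_H)^T.$$
The clean rows contribute at most $Cn\Lambda I$. The rows of $H\cap B$ contribute at most $S_H$. There are at most $k-j$ other rows, and each contributes at most $(q/h)S_H$ by the definition of $J$. Since $\theta\ge p/h$, we have $(k-j)q/h\le Aa$. Now (A.6) and $|J|\ge c_1n$ prove (A.8).

*Step 4: the outliers.* Let $\|u\|=1$. By the Cauchy–Schwarz inequality,
$$W_{H\cap B}(u)\le\sqrt{k\,u^TS_Hu}+Ck\sqrt\Lambda\le C\sqrt{kn\Lambda}.\tag{A.9}$$
Every row satisfies $w_i\sqrt{RD(x_i)}\le\sqrt p$. Hence $w_i|x_i^Tu|\le\|\tilde\mu\|+\sqrt{p\,u^T\tilde\Sigma u}$. Using (A.8) and $k-j\le an/p$, we get
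$$W_{B\setminus H}(u)\le\frac{Cn}{\sqrt p}\,e^{(t-a)/2}a\sqrt{1+a}\le Cn\sqrt{e^t/p}.\tag{A.10}$$
Since $k\le tn/p$, these two bounds give
$$W_B(u)\le Cn\sqrt{(1+t)e^t/p}.$$
If $t\le\log p-\log\log p-C_2$ with $C_2$ large, this is at most half the bound in (A.7). Lemma A.1(b) gives $m^*>k$. ∎

## A.4 Proof of Theorem 3.3

We keep the notation of Section A.3. All $o(1)$ terms are uniform over replacements with $k\theta\le2\log p$. Let $H_*$ index the original rows with $\|x_i\|^2\le\chi^2_{p,h/n}$. With probability tending to one, the original rows have the following properties.

1. $\|\sum_{i\in T}(x_ix_i^T-I)\|_{\mathrm F}\le Cn$ for every $T$.
2. $\|\sum_{i\in T}x_ix_i^T\|=o(n)$ whenever $|T|=o(n)$.
3. $\sum_i|x_i^Tu|=(\sqrt{2/\pi}+o(1))n$, uniformly over unit $u$.
4. The empirical distribution function of $(\|x_i\|^2-p)/\sqrt{2p}$ converges uniformly to the standard normal distribution function.
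5. $|H_*|=h+o(n)$, $\|\sum_{H_*}x_i\|=o(n)$ and $\|\sum_{H_*}x_ix_i^T-hI\|=o(n)$.

For property 1, the norm has second moment $|T|p(p+1)\le2n^2$. It is $6\sqrt n$-Lipschitz on $\{\|X\|\le3\sqrt n\}$, so the extension and union bound in Lemma A.2 apply. Property 2 follows from $P(\|X_T\|>\sqrt{|T|}+\sqrt p+s)\le e^{-s^2/2}$ and a union bound. Property 3 follows from symmetrization, contraction and Gaussian concentration. Property 4 follows from the central limit theorem and the Dvoretzky–Kiefer–Wolfowitz inequality.

For property 5, the vectors $x_i1\{i\in H_*\}$ are independent, rotation invariant and uniformly sub-Gaussian. Their covariance is $(h/n+o(1))I$, and $p/n\to0$. The usual bounds for sample means and covariances therefore apply.

*Step 1: an expansion of the distances.* Let $F$ be any set for which $G=F\cap N$ has $|G|\ge p+4\delta n$ and $\det S_F\le2p^2\det S_G$. We show that, for $i\in N$,
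$$|F|d_F(x_i)=\|x_i\|^2+\alpha+e_i,\qquad|\alpha|\le C\sqrt{p\log p},\qquad\sum_{i\in N}|e_i|\le Cn\sqrt{\log p}.\tag{A.11}$$

Property 1, $\|\bar x_G\|\le C$ and $|G|/|F|=1-O((\log p)/p)$ give $\|S_G/|F|-I\|_{\mathrm F}\le C$. Since $S_G\succeq cnI$, we also have $\||F|S_G^{-1}-I\|_{\mathrm F}\le C$. The eigenvalues $r_l\ge1$ of $S_G^{-1/2}S_FS_G^{-1/2}$ satisfy
$$\sum_l(1-1/r_l)^2\le\sum_l\log r_l\le\log(2p^2).$$
Thus $\Gamma=|F|S_F^{-1}$ has $\|\Gamma\|\le C$ and $\|\Gamma-I\|_{\mathrm F}\le C\sqrt{\log p}$. By (A.3), $\bar x_F^T\Gamma\bar x_F\le C$, and hence $\|\Gamma\bar x_F\|\le C$. Set
$$\alpha=\operatorname{tr}(\Gamma-I)+\bar x_F^T\Gamma\bar x_F,\qquad e_i=\operatorname{tr}\{(\Gamma-I)(x_ix_i^T-I)\}-2x_i^T\Gamma\bar x_F.$$
Apply property 1 separately to the rows where the first term of $e_i$ is positive and where it is negative. Bound the second term by Lemma A.2(a). This proves (A.11).

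*Step 2: the clean part of the MCD subset.* By (A.5), Step 1 applies to $F=H$. An MCD subset consists of $h$ rows with the smallest values of $d_H$, by the C-step theorem [23]. Hence, apart from ties, $G=H\cap N$ consists of the clean rows for which $\|x_i\|^2+e_i$ is below some threshold.

By (A.11), all but $o(n)$ clean rows have $|e_i|\le p^{1/4}$. By property 4, any interval of length $2p^{1/4}$ contains $o(n)$ of the values $\|x_i\|^2$. Since $|G|=h-o(n)$, the sets $G$ and $H_*$ differ in $o(n)$ rows. Properties 2 and 5 give
$$\|S_G/h-I\|=o(1).\tag{A.12}$$
The same argument proves (A.12) for a set $G_1$ that minimizes the determinant among the $h$-subsets of $N$.

Next, apply Step 1 to the clean set $H\cap N$ or $J\cap N$, according to the version used. By (A.3) and property 4, all but $o(n)$ clean rows have $RD(x_i)\le(1+o(1))p$. Their weights are $1-o(1)$. Properties 2 and 3 then give
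$$W_N(u)=(\sqrt{2/\pi}+o(1))n\qquad\text{uniformly over unit }u.\tag{A.13}$$

*Step 3: the lower bound.* Put $t_*=\log\{2n^2p/(\pi h^2\log p)\}$, and fix $\varepsilon>0$. Insert (A.12) into (A.6) and (A.9), and use (A.10) and $k\le th/p$. For unit $u$,
$$W_B(u)\le(1+o(1))\,h\sqrt{te^t/p}+Cn\sqrt{e^t/p}.$$
If $t\le t_*-\varepsilon$, this is at most $(e^{-\varepsilon/2}\sqrt{2/\pi}+o(1))n$. By (A.13) and Lemma A.1(b), $\theta m^*>t_*-\varepsilon$.

*Step 4: the upper bound.* Take $k=\lceil(t_*+\varepsilon)/\theta\rceil$, so that $k\sim(h/p)\log p$. Use $k$ copies of
$$z=e^{\varepsilon/4}\sqrt{2/\pi}\,(n/k)\,u,\qquad\|u\|=1.$$
By (A.12), $k\,d_{G_1}(z)=(1+o(1))e^{t_*+\varepsilon/2}$. Delete $k$ clean rows from $G_1\cup B$ as in Section A.2. The resulting determinant is at most $(e^{-\varepsilon/2}+o(1))\det S_{G_1}$. Therefore $H$ contains $j\ge1$ copies of $z$.

Suppose that $j\le h/p$. Then (A.5) gives $\det S_H/\det S_G\le1+Cjp/n$. On the other hand, (A.2) gives
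$$\frac{\det S_H}{\det S_G}\ge1+\frac j2d_G(z)\ge1+\frac{cjp^2}{n\log^2p}.$$
These bounds are incompatible for large $p$. Hence $j>h/p$, and the copies have weight $1$, as in Section A.2. Thus
$$W_B(u)=e^{\varepsilon/4}\sqrt{2/\pi}\,n>W_N(u),$$
and $m^*\le k$.

Finally, $\theta\to0$ and $\theta=(p/h)(1+O(1/p))$. Since $\varepsilon$ was arbitrary, the theorem follows. ∎

## A.5 Proof of Theorem 3.4

We use the original coordinates, and the event of Section A.3 for the whitened design. By (A.7) and the assumption on $\Sigma$, there are constants $0<\ell\le U$ such that every replacement with $k\theta\le2\log p$ satisfies
$$\ell n\|v\|\le W_N(v)\le Un\|v\|\qquad\text{for all }v.$$
Put $R=6U/\ell$ and $D=(R+2)U$. Let $u$ be a unit vector supported on group $g$. Replace $k$ observations by $(z,s)$, where $z=(Dn/k)u$ and $s>0$ is large.

We have $k\,d_{G_0}(z)\le CD^2n/k$. The calculation for the upper bound in Section A.3 therefore verifies (3.1) for some $k\le(\log p-\log\log p+C)/\theta$. All the copies have weight $1$.

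Let $Y_0=\sum_{i\in N}|y_i|$, and take $s$ large enough that $Y_0\le Uks/D$. Comparison with $su/\|z\|$ gives $L(\tilde\beta)\le2Uks/D$. The contaminated terms of $L$ then give $z^T\tilde\beta\ge s/2$. The clean terms give $\ell n\|\tilde\beta\|\le3Uks/D$. Thus
$$\|\tilde\beta_g\|\ge\frac{ks}{2Dn},\qquad\|\tilde\beta\|\le R\|\tilde\beta_g\|.$$
For both methods and every $\lambda$, it follows that $\lambda_g\le R\lambda_{g'}$ for all groups $g'$.

Suppose that a minimizer has $\hat\beta_g=0$ and $\hat\beta_{g'}\ne0$. Shrinking $\hat\beta_{g'}$ changes only the clean residuals, so optimality requires $\lambda_{g'}\le U/2$. Each contaminated residual equals $s$. The derivative of (1.2) in the direction $u$ is therefore at most
$$\frac n2(U-D)+n\lambda_g\le\frac n2(U-D+RU)<0.$$
This contradicts optimality. ∎

## A.6 Proof of Theorem 4.1

Let $P$ denote standard Gaussian measure. Ellipsoids form a VC class of dimension $O(p^2)$. Hence, with probability at least $1-e^{-p^2}$, their empirical measures in the original sample differ from $P$ by at most $C_3p/\sqrt n\le C_3/\sqrt p$. We also assume Lemma A.2(a), and Lemma A.2(b) with $\delta=1/10$.

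Fix $D\ge1$, and consider any replacement of $k\le Dn/\sqrt p$ rows. We take $p$ large in terms of $D$, but the constants $c,C$ do not depend on $D$. Put $\gamma=h/n$ and $\Delta=(C_3+D)/\sqrt p$.

*Step 1: the axes of $E$.* Let $r_-$ and $r$ be the radii of the centered balls of measure $\gamma-\Delta$ and $\gamma+\Delta$. Both squared radii are $p+O(\sqrt p)$.

The larger ball contains at least $h$ clean rows, so its volume is at least that of $E$. Also $P(E)\ge\gamma-\Delta$. Centered balls maximize Gaussian measure at a given volume, so $E$ has at least the volume of the smaller ball.

Dilate $E$ about its center, by a factor in $[1,2]$, until it has the volume of the larger ball. Its semi-axes are then $re^{s_l}$, with $\sum_ls_l=0$. By Anderson's inequality [2], centering an ellipsoid at the origin does not decrease its Gaussian measure. Thus, for independent standard normal $Z_l$,
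$$\Psi(s_1,\dots,s_p):=P\Big(\sum_le^{-2s_l}Z_l^2\le r^2\Big)\ge\gamma-\Delta.$$

The function $\Psi$ is log-concave, by an argument used in [5]. The variables $v_l=\log|Z_l|$ have a log-concave density, and the set $\{(v,s):\sum_le^{2(v_l-s_l)}\le r^2\}$ is convex. Marginals of log-concave functions are log-concave [22].

Define
$$\psi(s)=\Psi\Big(s,-\frac s{p-1},\dots,-\frac s{p-1}\Big).$$
Since $\Psi$ is also symmetric, averaging over permutations gives $\psi(s_l)\ge\gamma-\Delta$ for each $l$. Note that $\psi(0)=\gamma+\Delta$.

Let $\Phi$ be the distribution function of $\chi^2_{p-1}$. It satisfies $\Phi'(r^2)\asymp p^{-1/2}$ and $\sup|\Phi''|\le C/p$. For fixed $s$, Taylor's formula gives
$$\psi(s)=E\,\Phi\big(e^{-2s/(p-1)}(r^2-e^{-2s}Z_1^2)\big)=\Phi(r^2)-\Phi'(r^2)(2s+e^{-2s})+O_s(1/p).$$
Choose $s_-<0<s_+$ to solve $e^{-2s}+2s-1=C_4D$, with $C_4$ large. Then $\psi(s_\pm)<\gamma-\Delta$ for large $p$. By log-concavity, every $s_l$ lies in $(s_-,s_+)$.

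Since $e^{-2s_-}\le CD$, all semi-axes of $E$ are at least $c_2\sqrt{p/D}$, with $c_2$ independent of $D$. When $D=1$, they are also at most $C\sqrt p$.

*Step 2: the center of $E$.* Let $\|\cdot\|_E$ be the norm with unit ball $E-\tilde\mu$, and let $Z$ be standard Gaussian. Both $\{\|Z-\tilde\mu\|_E\le1\}$ and $\{\|Z\|_E\le1\}$ have probability at least $1/4$. Write $\|Z\|_E^2=\sum_la_lZ_l^2$ in principal axes. Then
$$\frac1{4e}\le E\,e^{-\|Z\|_E^2}=\prod_l(1+2a_l)^{-1/2}\le\Big(1+2\sum_la_l\Big)^{-1/2}.$$
Thus $\sum_la_l<60$, and Markov's inequality gives $P(\|Z\|_E>16)<1/4$. Some point of $E$ therefore has norm at most $16$. Hence $\|\tilde\mu\|_E\le17$.

*Step 3: the two bounds.* Recall that $RD(x)=q\|x-\tilde\mu\|_E^2$.

First take $D=1$. Steps 1 and 2 give $w_i\|x_i\|\le C\sqrt p$ for every row. Thus $W_B(u)\le Ck\sqrt p$ for unit $u$. At least $n/4$ clean rows lie in $E$ and have weight at least $1/A$. By Lemma A.2(b), $W_N(u)\ge cn$. Lemma A.1(b) gives $m^*\ge cn/\sqrt p$.

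For the upper bound, use $\lfloor Dn/\sqrt p\rfloor$ copies of $z=c_2\sqrt{p/D}\,u$, with $\|u\|=1$. For the resulting MVE we have $\|z\|_E\le1$, so $RD(z)\le18^2Ap$. Therefore $W_B(u)\ge c\sqrt D\,n$. For a large constant $D$, this exceeds $3n\ge W_N(u)$. Lemma A.1(a) applies. ∎

## A.7 Proof of Theorem 4.2

Write $x_i^\circ$ for the original rows. When $n\ge Cp$, Gaussian concentration and VC bounds give the following with probability at least $1-Ce^{-cn}$.

* $X^TX\preceq(9/8)nI$.
* $\sum_i|u^Tx_i^\circ|\ge0.79n$ for all unit $u$.
* The empirical measure of every slab is within $0.01$ of its Gaussian measure.

Replace $k\le n/20$ rows. A standard normal variable has $P(|Z|\le0.9)<0.632$ and $P(|Z|\le1.2)>0.769$. Thus $0.9\le Q(u)\le1.2$ for all unit $u$. It follows that $V=I$ is admissible, and that every admissible $V$ satisfies
$$\tfrac9{16}I\preceq V\preceq\tfrac{16}9I.$$
In particular, $\sum_{i\in N}x_ix_i^T\preceq2nV$.

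Put $a_i=x_i^TMx_i$, $v_i=\rho'(a_i)=\min\{1,1/a_i\}$ and $b_i=x_i^TV^{-1}x_i/(200p)$. Then $w_i=\min\{1,1/(a_i+b_i)\}\le v_i$.

At a minimizer of (4.1), the gradient is positive semidefinite and orthogonal to $M$. That is,
$$\sum_iv_ix_ix_i^T\preceq2nV,\qquad2n\operatorname{tr}(VM)=\sum_i\min\{a_i,1\}.\tag{A.14}$$
The first relation and the Cauchy–Schwarz inequality give, for unit $u$,
$$W_B(u)\le\sqrt{32kn/9}\le0.422n.$$

Since $\sum_{i\in N}a_i\le2n\operatorname{tr}(VM)$, the second relation in (A.14) gives $\sum_{i\in N}(a_i-1)_+\le k$. Also, $\sum_{i\in N}b_i\le n/100$ and $1-w_i\le(a_i-1)_++b_i$.

Define $\xi_i=1-w_i$ on $N$ and $\xi_i=1$ on $B$. Then $\sum_i\xi_i^2\le2k+n/100\le0.11n$. Consequently,
$$W_N(u)=\sum_i(1-\xi_i)|u^Tx_i^\circ|\ge0.79n-\sqrt{0.11\cdot9/8}\;n\ge0.438n.$$
Thus $W_N(u)-W_B(u)\ge0.016n$ for every such replacement and every unit $u$. Lemma A.1(b) gives $m^*>n/20$. ∎
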